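# Hemicontinuous Selections of Multivalued Maps: Undecidable Instances of a Problem of Yang and Yao

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yao asked when a $u$-hemicontinuous multivalued map has a hemicontinuous selection. We exhibit three maps for which the usual axioms of set theory (ZFC), if consistent, neither prove nor refute that such a selection exists. The first is a polyhedral map on a cube in $\mathbb R^3$. The second is a scalar-valued example on the product $\mathbb R\times\mathbb R$. Both have closed, convex, unbounded values. The third is a pseudomonotone map with compact, not always convex, values on a compact convex subset of $\ell^2$; it has a hemicontinuous selection exactly when the continuum hypothesis holds. For maps with compact convex values in finite dimensions we prove two results in ZFC: a necessary and sufficient condition when the map is constant on the cells of a hyperplane arrangement, and a counterexample to the hemicontinuous analogue of Michael's theorem.

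**Key words:** Continuum hypothesis, generalized vector variational inequalities, hemicontinuous selections, pseudomonotone maps, $u$-hemicontinuous maps.

## 1. Introduction and Problem Formulation

Vector variational inequalities originate with Giannessi [7]. For multivalued operators, Yang and Yao [15] obtained solutions by passing to a continuous selection and solving the resulting single-valued problem.

The single-valued existence theorems need only hemicontinuity. Yang and Yao therefore asked under what conditions a $u$-hemicontinuous map has a hemicontinuous selection. Ansari, Schaible and Yao extended the selection method to product sets and recorded the question as open [1, Remark 4.3]. We know of no later answer.

One might expect an answer in terms of convexity and semicontinuity, as in Michael's theorem [12]. In this paper we show that even for very simple maps the answer depends on the axioms of set theory.

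The closest earlier results concern other problems. Davies [4] used the continuum hypothesis (in short, CH) to represent arbitrary functions of two variables as series of products, and Shelah [13] showed that such representations can consistently fail. Banakh [2] found an upper semicontinuous map into a nonmetrizable compact space which has a Borel selection exactly under CH. In contrast, functions on $\mathbb R^n$ that are continuous on every line are always of the first Baire class [3].

Let $X$ and $Y$ be real Hausdorff topological vector spaces, $K\subseteq X$ a nonempty convex set, and $L(X,Y)$ the space of continuous linear maps. For a finite product $X=\prod_i X_i$, the formula $\langle u,z\rangle=\sum_i\langle u_i,z_i\rangle$ identifies a family $\{F_i\}$ as in [1] with the single map $F=\prod_iF_i$.

Following [1], we call $f:K\to L(X,Y)$ *hemicontinuous* if, for all $x,y\in K$ and $z=y-x$, the function
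$$\lambda\mapsto\langle f(x+\lambda z),z\rangle$$
is continuous on $[0,1]$. A map $F:K\to2^{L(X,Y)}$ with nonempty values is *$u$-hemicontinuous* if each of the maps
$$\lambda\mapsto\langle F(x+\lambda z),z\rangle \tag{1}$$
is upper semicontinuous at $0$. For such an $F$ we consider the *hemicontinuous selection problem*:
$$\text{(HSP)}\quad\begin{cases}\text{find a hemicontinuous } f:K\to L(X,Y)\text{ such that}\\ f(x)\in F(x),\quad\forall x\in K.\end{cases}$$

Throughout, "independent of ZFC" presupposes that ZFC is consistent. Our results are as follows.

(a) For the map on $[-1,1]^3$ given by
$$F(x)=\{A\in\mathbb R^{3\times3}:\operatorname{tr}A\in\operatorname{Sgn}(x_1+x_2+x_3)\}, \tag{2}$$
solvability of (HSP) is independent of ZFC (Theorem 3.2). Here $\operatorname{Sgn}$ is the subdifferential of the absolute value.

(b) Independence already occurs for a product map with closed convex values, with $X=\mathbb R\times\mathbb R$ and $Y=\mathbb R$ (Theorem 3.3 and Corollary 3.1).

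(c) For a pseudomonotone map with compact, not always convex, values on a compact convex subset of $\ell^2$, solvability is equivalent to CH (Theorem 4.1).

(d) For piecewise constant maps with compact convex values in finite dimensions there is an exact criterion in ZFC (Theorem 4.2). For general compact convex values, even continuity of all the maps (1) does not give a solution (Example 4.2).

The values in (a) and (b) are unbounded. Remark 4.1 explains why no example of this kind can be both bounded and finite-dimensional.

## 2. Preliminaries and Basic Results

DEFINITION 2.1 ([1]). Let $C\subset Y$ be a proper closed convex cone with nonempty interior. The map $F$ is *(relatively) pseudomonotone* if for all $x,y\in K$, $u\in F(x)$ and $v\in F(y)$,
$$\langle u,y-x\rangle\notin-\operatorname{int}C\ \Rightarrow\ \langle v,y-x\rangle\notin-\operatorname{int}C.$$

A property holds for *generic* points if it holds on a comeager set. We use three standard facts [10, Section 8].

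(B1) A Borel map between Polish spaces has a continuous restriction to some dense $G_\delta$ set.

(B2) If countably many Borel sets cover a comeager subset of a nonempty open set $O\subseteq\mathbb R^n$, then one of them is comeager in an open box contained in $O$.

(B3) (Kuratowski–Ulam) A comeager subset of a product of two Polish spaces has a comeager section over the generic point of either factor.

Our existence proofs rest on the following ordering of lines. The argument is the one familiar from Sierpiński-type decompositions [5, 14].

LEMMA 2.1. *Assume CH. Let $X$ have cardinality at most $2^{\aleph_0}$, and let $\mathcal L_0$ be a countable, possibly empty, family of disjoint lines. The affine lines of $X$ can be well-ordered, with $\mathcal L_0$ first, so that each line contains only finitely many points lying on two earlier lines.*

*Proof.* Call a point a *node* of a family of lines if it lies on two of its members. Call the family *closed* if it contains every line through two of its nodes. Every countable family is contained in a countable closed one, and $\mathcal L_0$ is closed. By CH, the set of all lines is the union of an increasing chain $(\mathcal L_\alpha)_{\alpha<\omega_1}$ of countable closed families, with unions taken at limit ordinals.

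List $\mathcal L_0$ and then the blocks $\mathcal L_{\alpha+1}\setminus\mathcal L_\alpha$, each in order type at most $\omega$. A line of such a block contains at most one node of $\mathcal L_\alpha$. It meets the earlier lines of its own block in finitely many points. □

Our nonexistence proofs use the following *Borel realization principle*. In it, $S$ ranges over the nonempty proper subsets of $\{1,2,3\}$, and $t_S=(t_i)_{i\in S}$.

**(BR)** *Let $Z_S$ be Polish spaces and $R\subseteq\mathbb R^3\times\prod_SZ_S$ a Borel set. If some maps $\Phi_S:\mathbb R^S\to Z_S$ satisfy*
$$\big(t,(\Phi_S(t_S))_S\big)\in R \tag{3}$$
*for all $t\in\mathbb R^3$, then some Borel maps $\Phi_S:\mathbb R^S\to Z_S$ satisfy (3) for generic $t$.*

The next proof is the only forcing argument in the paper. It combines standard properties of Cohen forcing [9, Chapters 15 and 26] with Kuratowski's free set argument; compare [13, Section 3].

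PROPOSITION 2.1. *(BR) holds after adding $\aleph_3$ Cohen reals to any model of ZFC.*

*Proof.* Every Polish space is Borel isomorphic to a Borel subset of $2^\omega$, so we may take $Z_S=2^\omega$. Let $c_\alpha\in\mathbb R$, $\alpha<\omega_3$, be the Cohen reals. A condition assigns rational open intervals to finitely many indices.

A Borel code for $R$ lies in the extension generated by countably many $c_\alpha$. The remaining ones are generic over that extension for an isomorphic forcing. Hence we may assume that $R$ is coded in the ground model. Let $p$ force that names $\dot\Phi_S$ satisfy (3) for all $t$.

Work in the ground model. Every name for a real is given by a Borel function of countably many Cohen reals. Thus for each $S$ and each $\beta\in\omega_3^S$ there is a countable set $\Sigma(S,\beta)\subset\omega_3$ such that $p$ forces $\dot\Phi_S((c_{\beta_i})_{i\in S})$ to equal a fixed Borel function of $(c_\xi)_{\xi\in\Sigma(S,\beta)}$. By counting, we can choose successively, outside the support of $p$:

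- $\alpha_3\in\omega_3\setminus\omega_2$ outside all $\Sigma(S,\beta)$ with the entries of $\beta$ in $\omega_2$;
- $\alpha_2\in\omega_2\setminus\omega_1$ outside all $\Sigma(S,\beta)$ with the entries of $\beta$ in $\omega_1\cup\{\alpha_3\}$;
- $\alpha_1\in\omega_1$ outside all $\Sigma(S,\beta)$ with the entries of $\beta$ in $\{\alpha_2,\alpha_3\}$.

Then $\alpha_j\notin\Sigma(S,\alpha_S)$ whenever $j\notin S$.

Let $\Sigma$ be the union of the support of $p$ and the six sets $\Sigma(S,\alpha_S)$, with $\alpha_1,\alpha_2,\alpha_3$ removed. The six Borel functions above can be written as $B_S(t_S,\zeta)$, where $t_i$ stands for $c_{\alpha_i}$ and $\zeta\in\mathbb R^\Sigma$. The condition $p$ forces the Cohen point of $\mathbb R^3\times\mathbb R^\Sigma$ into the Borel set
$$\{(t,\zeta):(t,(B_S(t_S,\zeta))_S)\in R\}.$$
This set is therefore comeager in $\mathbb R^3\times O$, where $O$ is the open set determined by $p$. By (B3) there is a $\zeta$ for which the maps $B_S(\cdot,\zeta)$ satisfy (3) generically. Comeagerness of a coded Borel set is absolute, so they do so in the extension as well. □

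LEMMA 2.2. *Let $J$ be a compact interval, and let the plane $H=\{t_1+t_2+t_3=c\}$ meet the interior of $J^3$. If $\Phi_1,\Phi_2,\Phi_3:J^2\to C(J)$ are Borel, then*
$$g(t)=\Phi_1(t_2,t_3)(t_1)+\Phi_2(t_1,t_3)(t_2)+\Phi_3(t_1,t_2)(t_3)$$
*cannot be generically equal to two different constants on the two sides of $H$.*

*Proof.* By (B1), each $\Phi_i$ has a continuous restriction to a dense $G_\delta$ set $D_i\subseteq J^2$. Let $D$ consist of those $t\in J^3$ whose three projections lie in the respective $D_i$. Then $D$ is comeager and $g|_D$ is continuous.

Each projection maps $H\cap\operatorname{int}J^3$ homeomorphically onto an open set. By the Baire category theorem, $D$ contains a point of $H\cap\operatorname{int}J^3$. Continuity of $g|_D$ at that point makes the two constants equal. □

The last lemma is a local form of the stability of the Cauchy equation [8]. It is where the arithmetic of $\mathbb Q$ enters.

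LEMMA 2.3. *Let $P,P'$ be bounded open intervals, $P$ no longer than $P'$. Let $A,B,\Gamma:\mathbb Q\to\mathbb R$ satisfy*
$$|A(q)-B(a+q)-\Gamma(a)|\le\varepsilon\qquad(q\in P\cap\mathbb Q,\ a\in P'\cap\mathbb Q).$$
*If $q_0<q_1$ lie in $P\cap\mathbb Q$, then on $[q_0,q_1]\cap\mathbb Q$ the function $A$ differs by at most $4\varepsilon$ from its affine interpolant at $q_0,q_1$.*

*Proof.* Let $q,d$ be rational with $q\pm d\in P$. Choose a rational $a$ with $a,a+d\in P'$. The hypothesis at $(q+d,a)$ and $(q,a+d)$ gives
$$|A(q+d)-A(q)+\Gamma(a+d)-\Gamma(a)|\le2\varepsilon.$$
The same holds with $q-d$ in place of $q$. Hence
$$|A(q+d)-2A(q)+A(q-d)|\le4\varepsilon. \tag{4}$$

Subtracting the interpolant preserves (4), so assume $A(q_0)=A(q_1)=0$. On a finite equally spaced grid with endpoints $q_0,q_1$, let $|A|$ attain its maximum $M$ at $q$. Apply (4) with $d$ the distance from $q$ to the nearer endpoint. This gives $2M\le M+4\varepsilon$. Every rational point of $[q_0,q_1]$ lies on such a grid. □

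## 3. Existence of Solutions of (HSP) for Unbounded Values

We begin with a general selection theorem under CH.

THEOREM 3.1. *Assume CH. Let $X$ have dimension at least two and cardinality $2^{\aleph_0}$. Suppose that for all $x\in K$, all linearly independent $z_1,z_2\in X$ and all $a_1,a_2\in Y$, there is $u\in F(x)$ with $\langle u,z_1\rangle=a_1$ and $\langle u,z_2\rangle=a_2$. Then (HSP) has a solution.*

*Proof.* Order the lines as in Lemma 2.1, and fix a direction vector $d_\ell$ for each line $\ell$. We define polynomials $g_\ell:\ell\to Y$ recursively. We define $f(x)$ as soon as two lines through $x\in K$ have been treated.

When $\ell$ is reached, $f$ has been defined at only finitely many of its points. By Lagrange interpolation choose $g_\ell$ with $g_\ell(x)=\langle f(x),d_\ell\rangle$ at these points. At each $x\in K\cap\ell$ lying on exactly one earlier line $m$, use the hypothesis to choose $f(x)\in F(x)$ with
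$$\langle f(x),d_m\rangle=g_m(x),\qquad\langle f(x),d_\ell\rangle=g_\ell(x).$$

At the end $f$ is a selection on all of $K$, and $\langle f,d_\ell\rangle=g_\ell$ on $K\cap\ell$ for every $\ell$. Hence $f$ is hemicontinuous. □

THEOREM 3.2. *Let $X=Y=\mathbb R^3$ and $K=[-1,1]^3$, and let $F$ be given by (2). Then $F$ is upper semicontinuous and $u$-hemicontinuous, has convex values, and its graph is the union of three closed convex polyhedra. Problem (HSP) has a solution under CH and has none under (BR). Thus its solvability is independent of ZFC.*

*Proof.* The assertions about the values and the graph are immediate. Each $x$ has a neighborhood on which $F(\cdot)\subseteq F(x)$, which gives both semicontinuity properties.

A $3\times3$ matrix can be prescribed on two independent vectors and still have any trace. So Theorem 3.1 gives a solution under CH.

Now let $f$ be any solution, and let $a_i(x)$ be the $i$th diagonal entry of $f(x)$. Hemicontinuity in the direction $e_i$ shows that $a_i$ is continuous in $x_i$. Thus $a_i$ defines a map from the other two variables into $C[-1,1]$, which we extend by zero outside $[-1,1]^2$. These three maps satisfy the Borel condition
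$$t\in K\ \Rightarrow\ a_1(t)+a_2(t)+a_3(t)\in\operatorname{Sgn}(t_1+t_2+t_3).$$
Under (BR), three Borel maps satisfy it generically, contrary to Lemma 2.2.

Finally, CH is consistent with ZFC by Gödel's theorem [9, Chapter 13], and (BR) is consistent by Proposition 2.1. □

We turn to the scalar case. Let $X=K=\mathbb R\times\mathbb R$ and $Y=\mathbb R$. For $D\subset\mathbb R$ and $h:D\to\mathbb R$ define $F^h=F_1\times F_2$ by
$$F_1(x,y)=\begin{cases}\{h(y)\}&\text{if }y\in D,\\ \mathbb R&\text{if }y\notin D,\end{cases}\qquad F_2(x,y)=\mathbb R.$$
All the maps (1) are constant, so $F^h$ is $u$-hemicontinuous.

THEOREM 3.3. *Let $D\subseteq\mathbb Q$ and $h:D\to\mathbb R$.*

(i) *Under CH, (HSP) for $F^h$ always has a solution.*

(ii) *Under (BR), it has a solution if and only if $h$ extends to a continuous function on $\mathbb R$.*

*Proof.* (i) Repeat the proof of Theorem 3.1 for the constant map with value $L(X,Y)$. Take for $\mathcal L_0$ the lines $y=r$ with $r\in D$, and on them put $d_\ell=e_1$ and $g_\ell\equiv h(r)$. This is allowed because these lines are disjoint and come first. The resulting map is a selection of $F^h$.

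(ii) If $\bar h$ is a continuous extension, then $(\bar h(y),0)$ is a solution.

Conversely, let $f$ be a solution, and fix $y_0\in\mathbb R$ and $\varepsilon>0$. We show that the oscillation of $h$ at $y_0$ is at most $10\varepsilon$. It then follows that $h$ extends continuously to $\overline D$, and hence to $\mathbb R$.

*Step 1: passing to Borel maps.* Multiply $f$ by a continuous function of compact support which equals $1$ on $[0,1]\times[y_0-1,y_0+1]$. Call the product $(u,v)$. Then $u$ is continuous on horizontal lines, $v$ on vertical lines, and $u+v$ on lines of slope one.

Let $E=C_0(\mathbb R)$, with a countable dense subset $E_0$. For real functions on $\mathbb Q$, write $\alpha\sim\beta$ if $\alpha-\beta$ is the restriction of an element of $E$. This equivalence relation is Borel, since it says that $\alpha-\beta$ is a uniform limit on $\mathbb Q$ of elements of $E_0$.

For $s,c,t\in\mathbb R$ and $q\in\mathbb Q$ define elements of $E$ by
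$$U_q[s,c](x)=u(x,s+c+q),\qquad V_q[s](y)=v(s+q,y),$$
$$W_q[c](x)=(u+v)(x,x+c+q),\qquad T_q[c](y)=v(-c-q,y),$$
and put $W'_q[t]=W_q[t]$. Direct substitution gives three relations. First, for all $a,q\in\mathbb Q$,
$$W_q[c](s+a)-U_{a+q}[s,c](s+a)=V_a[s](s+a+c+q). \tag{5}$$
Second, for $x=s+c-t$,
$$\big(U_q[s,c](x)\big)_{q}\sim\big(W'_q[t](x)\big)_{q}, \tag{6}$$
because the two sides differ by $v(x,s+c+q)$. Third, if $b\in\mathbb Q$, $-c-b\in[0,1]$, $r\in D$ and $|r-y_0|\le1$, then
$$W_{b+r}[c](-c-b)=h(r)+T_b[c](r). \tag{7}$$

Apply (BR) to the variables $(s,c,t)$, with countable powers of $E$ as target spaces. We obtain Borel maps $U,V,W,T,W'$, each depending on the same variables as before. They satisfy (5) for generic $(s,c)$, (6) for generic $(s,c,t)$, and (7) for generic $c$. From now on the letters denote these Borel maps.

*Step 2: $U$ depends essentially on $s+c$ alone.* In the coordinates $(s,y,x)=(s,\,s+c,\,s+c-t)$, relation (6) reads
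$$\big(U_q[s,y-s](x)\big)_q\sim\big(W'_q[y-x](x)\big)_q.$$
By (B3), fix $s_0$ for which this holds for generic $(y,x)$, and put $\bar U_q[y]=U_q[s_0,y-s_0]$. By transitivity,
$$\big(U_q[s,c](x)\big)_q\sim\big(\bar U_q[s+c](x)\big)_q$$
for generic $(s,c,x)$.

By (B2) there are $\beta\in E_0$ and bounded open intervals $I_1,I_2$ and $J\subset(0,1)$ such that
$$|U_q[s,c](x)-\bar U_q[s+c](x)-\beta(q)|\le\varepsilon,\qquad\forall q\in\mathbb Q, \tag{8}$$
for generic $(s,c,x)\in I_1\times I_2\times J$. Shrink $I_2$ so that it is no longer than $I_1$. By (B3) and continuity in $x$, for generic $(s,c)\in I_1\times I_2$ inequality (8) holds for *every* $x\in J$.

*Step 3: $W$ is nearly affine in $q$.* For each rational pair $(a,q)$, the map
$$(x,y)\mapsto(s,c)=(x-a,\ y-x-q)$$
is a homeomorphism of the plane. Combining (5) and (8), we find that for generic $(x,y)\in J\times\mathbb R$,
$$\Big|W_q[y-x-q](x)-\big(\bar U_{a+q}[y-a-q](x)+\beta(a+q)\big)-V_a[x-a](y)\Big|\le\varepsilon \tag{9}$$
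for all rational $a\in x-I_1$ and $q\in y-x-I_2$. For fixed $(x,y)$, the three terms depend only on $q$, on $a+q$ and on $a$, respectively.

By (B1), all the maps $W_q$ have continuous restrictions to one comeager set $G$. Choose $x_0\in J$ with $y_0-x_0-q\in G$ for every $q\in\mathbb Q$. Choose rationals $q_0<q_1$ in $y_0-x_0-I_2$, and let $\varphi$ be the affine function with
$$\varphi(q_j)=W_{q_j}[y_0-x_0-q_j](x_0),\qquad j=0,1.$$

Take a sufficiently small open rectangle $J'\times J''$ about $(x_0,y_0)$, with $J'\subseteq J$. For generic $(x,y)$ in it we have $[q_0,q_1]\subset y-x-I_2$ and
$$|W_{q_j}[y-x-q_j](x)-\varphi(q_j)|\le\varepsilon,\qquad j=0,1.$$
For generic $(x,y)\in J'\times J''$, Lemma 2.3 applied to (9) now gives
$$|W_q[y-x-q](x)-\varphi(q)|\le5\varepsilon,\qquad\forall q\in[q_0,q_1]\cap\mathbb Q. \tag{10}$$

*Step 4: returning to $h$.* For each $q$, rewrite (10) in the coordinates $(c,x)$, where $c=y-x-q$. By (B3) and continuity in $x$, the generic $c$ satisfies
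$$|W_q[c](x)-\varphi(q)|\le5\varepsilon \tag{11}$$
for all $q\in[q_0,q_1]\cap\mathbb Q$ and *all* $x\in J'$ with $x+c+q\in J''$.

Choose $b\in\mathbb Q$ with $q_0<b+y_0<q_1$. Then choose $c$ satisfying (7) and (11) such that $x=-c-b\in J'$. For $r\in D$ near $y_0$ we may use (11) with $q=b+r$, since $x+c+q=r$. By (7),
$$|h(r)+T_b[c](r)-\varphi(b+r)|\le5\varepsilon.$$
Both $T_b[c]$ and $\varphi$ are continuous. So the oscillation of $h$ at $y_0$ is at most $10\varepsilon$. □

COROLLARY 3.1. *For $D=\{1,\frac12,\frac13,\dots\}$ and $h(1/k)=(-1)^k$, solvability of (HSP) for $F^h$ is independent of ZFC.*

Arbitrarily small displacements of the lines $y=1/k$ make this problem solvable in ZFC, as the next result shows.

PROPOSITION 3.1. *If $D$ is algebraically independent over $\mathbb Q$, then (HSP) for $F^h$ has a solution for every $h:D\to\mathbb R$.*

*Proof.* Every real function on an algebraically independent set extends to a derivation $\delta$ of $\mathbb R$, that is, an additive map with $\delta(ab)=a\,\delta b+b\,\delta a$ [11, Chapter 14]. Let $\delta$ extend $h$, and put $f(x,y)=(\delta y,-\delta x)$. This is a selection of $F^h$. For $p,z\in\mathbb R^2$ the terms containing $\delta\lambda$ cancel, and
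$$\langle f(p+\lambda z),z\rangle=z_1\,\delta p_2-z_2\,\delta p_1+\lambda(z_1\,\delta z_2-z_2\,\delta z_1).$$
This is affine in $\lambda$. □

REMARK 3.1. Every model of ZFC has a forcing extension satisfying CH and another satisfying (BR). Hence no condition on $F$ whose truth is unaffected by forcing can be proved necessary and sufficient for (HSP), even for polyhedral maps with convex values. This excludes every first-order condition on the graph of $F$ over the real field, and thus every finite combination of the usual convexity, closedness, semicontinuity and monotonicity conditions.

## 4. Existence of Solutions of (HSP) for Compact Values

A *corner* is a triple $((a,b),(a',b),(a,b'))$ of points of $\mathbb R^2$ with $a\ne a'$ and $b\ne b'$. The following fact is classical (compare [6]); we include its short proof.

LEMMA 4.1. *CH holds if and only if $\mathbb R^2$ has a coloring with countably many colors and no monochromatic corner.*

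*Proof.* Under CH, well-order $\mathbb R$ in type $\omega_1$ and choose injections $n_b:\{a:a\preceq b\}\to\mathbb N$. Color $(a,b)$ with $2n_b(a)$ if $a\preceq b$, and with $2n_a(b)+1$ otherwise. An even color occurs at most once on each horizontal line. An odd color occurs at most once on each vertical line.

Suppose CH fails and a countable coloring is given. Fix $A\subset\mathbb R$ of size $\aleph_1$. For each $b$ there are $a\ne a'$ in $A$ such that $(a,b)$ and $(a',b)$ have the same color $n$. Two values of $b$ give the same triple $(a,a',n)$, and they yield a monochromatic corner. □

THEOREM 4.1. *Let $Y=\mathbb R^4$ and $C=\mathbb R^4_+$. The construction below gives a compact convex set $K\subset\ell^2$ and a bounded, pseudomonotone, $u$-hemicontinuous map $F:K\to2^{L(\ell^2,Y)}$ with compact values, for which (HSP) has a solution if and only if CH holds.*

*Proof. Construction.* Let $K$ be the set of Borel probability measures on $[0,1]$. Identify it with a compact convex subset of $\ell^2$ by the affine injection $\mu\mapsto(2^{-n}\int t^n\,d\mu)_{n\ge1}$. For each $t$, the mass $\mu\{t\}$ is an affine function of $\mu$.

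Form a graph whose vertices are the points $p\in\mathbb R^2$, the corners $\tau=(p_1,p_2,p_3)$, and a second copy $\tau^*$ of each corner. Its edges are $(\tau,p_i)$ for $i=1,2,3$, and $(\tau,\tau^*)$. By interleaving digits, identify the vertices with distinct points of $[0,1]$.

Put $B=[-1,1]^4$ and $N=\{0,1,\frac12,\frac13,\dots\}$. For an edge $e$ and $0<s<1$, let $G_e(s)$ be the set of $g\in B$ satisfying the following conditions.

- For $e=(\tau,p_i)$: $g_i\in N$ if $s<\frac23$; $g_1=g_i$ if $\frac13<s<\frac23$; and $g_1\in N$ if $s>\frac13$.
- For $e=(\tau,\tau^*)$: $g_1,g_2,g_3\in N$, and $g_4=\sin(1/\rho)$ whenever $\rho=|s-\frac12|+|g_1-g_2|+|g_2-g_3|$ is positive.

Each $G_e$ has nonempty values and a closed graph in $(0,1)\times B$. Hence it is upper semicontinuous.

For $e=(a,b)$ define functions of $\mu$ by
$$m_e=\min(\mu\{a\},\mu\{b\}),\qquad r_e=1-\mu\{a\}-\mu\{b\},\qquad s_e=\frac{\mu\{b\}}{1-r_e},$$
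the last where $r_e<1$. If $r_e<m_e$, then $a$ and $b$ are strictly heavier than all other atoms. So the sets $\{r_e<m_e\}$ are pairwise disjoint.

Put $G(\mu)=G_e(s_e)$ if $2r_e<m_e$ for some $e$, and $G(\mu)=B$ otherwise. Then $G$ is upper semicontinuous on every segment. With $\mathbf 1=(1,1,1,1)$, define
$$F(\mu)=\{z\mapsto z_1(g+2\cdot\mathbf 1):g\in G(\mu)\}.$$
This map is bounded, compact-valued and $u$-hemicontinuous. It is pseudomonotone, because for every $u\in F(\mu)$ the relation $\langle u,z\rangle\in-\operatorname{int}C$ is equivalent to $z_1<0$.

*A solution implies CH.* A solution determines a selection $g$ of $G$. Distinct Dirac measures $\delta_a,\delta_b$ have distinct first coordinates, so $g$ is continuous on the segment $[\delta_a,\delta_b]$.

A continuous function from an interval into $N$ is constant. The edges $(\tau,p_i)$ therefore give
$$g_i(\delta_\tau)=g_1(\delta_{p_i})\in N.$$
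Color each point $p$ with $g_1(\delta_p)$. If $\tau$ were monochromatic, then along $(\tau,\tau^*)$ we would have $g_4=\sin(1/|s-\frac12|)$ for $s\ne\frac12$. This contradicts continuity, so CH holds by Lemma 4.1.

*CH implies a solution.* Let $\gamma:\mathbb R^2\to N$ have no monochromatic corner. On each edge we define a continuous path $g_e:[0,1]\to B$ which selects from $G_e$ on $(0,1)$.

On $(\tau,\tau^*)$ let
$$g_e(s)=\big(\gamma(p_1),\gamma(p_2),\gamma(p_3),\sin(1/\rho)\big),$$
where now $\rho>0$ for all $s$. Call its end values $w(\tau)$ and $w(\tau^*)$. Put $w(p)=\gamma(p)\mathbf 1$. On $(\tau,p_i)$ let $g_e$ move affinely from $w(\tau)$ to $w(p_i)$ during $[0,\frac13]$ and then stay constant. Put $w=0$ at the points of $[0,1]$ which are not vertices.

The map $\bar g(\mu)=\sum_t\mu\{t\}w(t)$ is affine, with values in $B$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
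$$g=\bar g+\sum_e\chi(r_e/m_e)\big(g_e(s_e)-\bar g\big),$$
where a term is taken to be zero unless $r_e<m_e$. Then $g$ is a selection of $G$.

Each term is continuous on segments. This is clear at points where $m_e>0$ or $r_e>0$. The remaining points are $\delta_a$ and $\delta_b$, and there $g_e(s_e)-\bar g$ tends to zero.

Only finitely many terms are nonzero on a given segment $[\mu,\nu]$. Indeed, suppose $r_e<m_e$ at a point $\kappa$ of the segment. Let $a$ be the heavier end of $e$ and $b$ the other. Then
$$\kappa\{a\}>\tfrac13,\qquad\kappa\{b\}>\tfrac12(1-\kappa\{a\}).$$
Each of these affine inequalities must hold at $\mu$ or at $\nu$. This leaves at most four choices of $a$, and then at most two of $b$.

Hence $g$ is continuous on every segment and gives a solution of (HSP). □

In Theorem 4.1, $F$ is upper semicontinuous on segments in the operator norm, and the selection constructed under CH is norm continuous on segments. The theorem therefore also holds for these stronger notions of hemicontinuity.

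We now consider bounded maps in finite dimensions.

PROPOSITION 4.1. *Let $K\subseteq\mathbb R^n$ be open and convex. Every locally bounded hemicontinuous map $f:K\to L(\mathbb R^n,\mathbb R^k)$ is Borel.*

*Proof.* Using continuous cutoff functions, we may assume that $K=\mathbb R^n$ and $f$ is bounded. We use induction on $n$, the case $n=1$ being immediate.

For $j\ge1$, the hyperplanes $\{x_1-jx_2=m/j\}$, $m\in\mathbb Z$, are parallel to $d_j=e_1+e_2/j$. By induction $\langle f,d_j\rangle$ is Borel on their union. Let $\pi_j(x)=x+\theta e_1$ be the unique point of this union with $0\le\theta<1/j$. The map $\pi_j$ is Borel. Hemicontinuity and boundedness give
$$\langle f(x),e_1\rangle=\lim_{j\to\infty}\langle f(\pi_j(x)),d_j\rangle.$$
The other basis vectors are treated in the same way. □

REMARK 4.1. Let $F:\mathbb R^n\to2^{L(\mathbb R^n,\mathbb R^k)}$ be bounded, with Borel graph. By Proposition 4.1, (HSP) is solvable exactly when some Borel code describes a hemicontinuous selection. This is a $\Sigma^1_2$ statement about a code for $F$. By Shoenfield's absoluteness theorem [9, Chapter 25], forcing cannot change its truth value.

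For piecewise constant maps we can give an explicit criterion. Finitely many affine functions divide $\mathbb R^n$ into *cells*, the maximal sets on which each function has a constant sign in $\{-,0,+\}$. Write $\sigma<\tau$ if $\sigma\subseteq\overline\tau\setminus\tau$. For such cells and $y\in\tau$, put
$$E(\sigma,y)=\operatorname{span}(y-\sigma).$$
This space has dimension $\dim\sigma+1$ and depends continuously on $y$.

Suppose that $F$ has a constant value $F_\sigma$ on each cell $\sigma$. In order of decreasing dimension, define
$$G_\sigma=\big\{u\in F_\sigma:\ u|_{E(\sigma,y)}\in G_\tau|_{E(\sigma,y)}\ \text{ for all }\tau>\sigma\text{ and }y\in\tau\big\}.$$

THEOREM 4.2. *Let each $F_\sigma\subset L(\mathbb R^n,\mathbb R^k)$ be compact and convex. Then $F$ has a hemicontinuous selection on $\mathbb R^n$ if and only if every $G_\sigma$ is nonempty.*

*Proof.* The sets $G_\sigma$ are compact and convex.

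*Necessity.* A hemicontinuous selection $f$ is bounded, and hence Borel. We show by downward induction on dimension that $f\in G_\sigma$ almost everywhere on $\sigma$, for the Lebesgue measure of $\sigma$ (the unit mass if $\sigma$ is a point).

Fix a closed ball $B$ of $\sigma$, and let $m(v)$ be the mean of $f$ over $B+v$. Then $m(0)\in F_\sigma$. Let $x_0,\dots,x_p\in\sigma$ be an affine basis of its affine hull. For $\tau>\sigma$ and $y\in\tau$, the vectors $d_j=y-x_j$ form a basis of $E(\sigma,y)$.

We have $B+d_0/i\subset\tau$ for large integers $i$. By the induction hypothesis and Fubini's theorem, for almost every $y\in\tau$ we have $m(d_0/i)\in G_\tau$ for all large $i$.

Since $d_j-d_0$ is parallel to $\sigma$ and $f$ is bounded, $m(d_j/i)-m(d_0/i)\to0$. Hemicontinuity and dominated convergence give
$$\langle m(d_j/i),d_j\rangle\to\langle m(0),d_j\rangle.$$
Thus every cluster point of $m(d_0/i)$ agrees with $m(0)$ on $E(\sigma,y)$.

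It follows that $m(0)|_{E(\sigma,y)}\in G_\tau|_{E(\sigma,y)}$ for almost every $y\in\tau$. By compactness of $G_\tau$ this holds for every $y\in\tau$. Hence $m(0)\in G_\sigma$. Lebesgue's differentiation theorem completes the induction.

*Sufficiency.* We define continuous maps $f:\tau\to G_\tau$ in order of increasing dimension.

Fix $\tau$. Let $\ell_j$, $j\in M$, be the given affine functions that do not vanish on $\tau$, with signs chosen so that they are positive there. For $\sigma<\tau$, let $M_\sigma$ index those which vanish on $\sigma$. This set is nonempty and determines $\sigma$.

Let $N_\sigma$ be the set of $y\in\tau$ at which
$$\ell_i\le\tfrac12,\qquad\ell_{i'}^2\le\ell_i\qquad(i,i'\in M_\sigma),$$
$$\ell_i\le\ell_j^3\qquad(i\in M_\sigma,\ j\in M\setminus M_\sigma),$$
and $2\operatorname{dist}(y,\sigma)\le\operatorname{dist}(y,\overline\sigma\setminus\sigma)$. The last condition ensures that the point $\pi y$ of $\overline\sigma$ nearest to $y$ lies in $\sigma$. The set $N_\sigma$ is closed in $\tau$. It contains an initial open piece of every ray that starts in $\sigma$ and immediately enters $\tau$.

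The sets $N_\sigma$ are pairwise disjoint. Indeed, suppose $y\in N_\sigma\cap N_{\sigma'}$ with $\sigma\neq\sigma'$. We may assume that there is $j\in M_{\sigma'}\setminus M_\sigma$. For $i\in M_\sigma$ we have $\ell_i\le\ell_j^3$ and $\ell_j\le\frac12$. This is incompatible both with $\ell_j^2\le\ell_i$ and with $\ell_j\le\ell_i^3$, one of which holds on $N_{\sigma'}$.

We require that, for all $\sigma<\tau$,
$$\big\|(f(y)-f(\pi y))|_{E(\sigma,y)}\big\|<|y-\pi y|,\qquad\forall y\in N_\sigma. \tag{12}$$
By the definition of $G_\sigma$ and continuity, every point of $\tau$ has a neighborhood on which some constant value in $G_\tau$ satisfies (12). The requirement is convex in $f(y)$. A partition of unity therefore yields a continuous $f:\tau\to G_\tau$ satisfying it.

Finally let $x\in\sigma$ and $z\in\mathbb R^n$. For small $\lambda>0$ the points $y=x+\lambda z$ lie in one cell. If that cell is $\sigma$, then $f(y)\to f(x)$ as $\lambda\downarrow0$. Otherwise it is some $\tau>\sigma$, and then $y\in N_\sigma$, $z\in E(\sigma,y)$ and $\pi y\to x$. In this case (12) gives $\langle f(y),z\rangle\to\langle f(x),z\rangle$. So $f$ is hemicontinuous. □

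For the map (2), regarded on all of $\mathbb R^3$, the set $G_\sigma$ of the dividing plane is empty. By Theorem 3.1, compactness cannot be dropped from Theorem 4.2 if CH holds.

EXAMPLE 4.1. The criterion can hold when there is no continuous selection. Let
$$f(x)=\frac{(-x_2,x_1)}{|x_1|+|x_2|},\qquad f(0)=0.$$
On each open quadrant let $F$ be the side of the square $\{|u_1|+|u_2|\le1\}$ which contains the values of $f$. On the axes let $F$ be the whole square. Then $F$ is upper semicontinuous and $f$ is a hemicontinuous selection. The four sides have no common point, so no selection is continuous at $0$.

Michael's theorem [12] suggests that compact convex values should suffice when the maps (1) are also lower semicontinuous. This is false, even for semialgebraic pseudomonotone maps.

EXAMPLE 4.2. Let $K=[1,2]^3\times[0,9]$, $Y=\mathbb R^4$ and $C=\mathbb R^4_+$. Put
$$s=x_1+x_2+x_3-\tfrac92,\qquad\rho=x_4-x_1x_2x_3,\qquad\psi(x)=\begin{cases}s^8/(s^8+\rho^2)&\text{if }s>0,\\0&\text{if }s\le0.\end{cases}$$
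Let $F(x)$ consist of the maps
$$z\mapsto(z_1,\,z_2,\,z_3,\,a_1z_1+a_2z_2+a_3z_3),$$
where $a\in[0,1]^3$ and $a_1+a_2+a_3=1+\psi(x)$. The values are compact and convex. The map $F$ is pseudomonotone, because $\langle u,z\rangle\in-\operatorname{int}C$ always means $z_1,z_2,z_3<0$.

We claim that all the maps (1) are continuous in the Hausdorff metric. The function $\psi$ is continuous off $\{s=\rho=0\}$. On a segment not contained in $\{\rho=0\}$, the function $\rho$ is a nonzero polynomial of degree at most three. Hence $\psi=O((\lambda-\lambda_0)^2)$ near a common zero $\lambda_0$ of $s$ and $\rho$, and $F$ is continuous on the segment.

On a segment contained in $\{\rho=0\}$ we have
$$z_1z_2z_3=0,\qquad x_1z_2z_3+x_2z_1z_3+x_3z_1z_2=0.$$
So at most one of $z_1,z_2,z_3$ is nonzero. Each single $a_i$ ranges over all of $[0,1]$, whatever the value of $\psi$. Thus (1) is constant, and the claim follows.

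Suppose now that (HSP) has a solution, with coefficients $a_i(x)$. By Proposition 4.1 the functions $b_i(t)=a_i(t_1,t_2,t_3,t_1t_2t_3)$ are Borel on $J^3$, where $J=[\frac54,\frac74]$. Varying $t_i$ alone traces a segment, so $b_i$ is continuous in $t_i$. The corresponding maps $J^2\to C(J)$ are Borel, since point evaluations generate the Borel sets of $C(J)$.

But $b_1+b_2+b_3$ equals $1$ for $s<0$ and $2$ for $s>0$. This contradicts Lemma 2.2, so (HSP) has no solution.

REMARK 4.2. We do not know whether solvability in Theorem 3.2 or Corollary 3.1 implies CH. Nor do we know whether independence can occur for a Borel map with compact convex values on a separable Hilbert space, with $Y$ finite-dimensional.

## References

1. Ansari, Q.H., Schaible, S. and Yao, J.C. (2005), Generalized vector quasi-variational inequality problems over product sets, *J. Global Optimization*, 32, 437–449.
2. Banakh, T. (2019), Selection properties of the split interval and the Continuum Hypothesis, arXiv:1905.02243.
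3. Banakh, T. and Maslyuchenko, O. (2019), Linearly continuous functions and $F_\sigma$-measurability, arXiv:1905.04575.
4. Davies, R.O. (1974), Representation of functions of two variables as sums of rectangular functions, I, *Fundamenta Mathematicae*, 85, 177–183.
5. Erdős, P., Jackson, S. and Mauldin, R.D. (1994), On partitions of lines and space, *Fundamenta Mathematicae*, 145, 101–119.
6. Erdős, P. and Komjáth, P. (1990), Countable decompositions of $\mathbb R^2$ and $\mathbb R^3$, *Discrete and Computational Geometry*, 5, 325–331.
7. Giannessi, F. (1980), Theorems of the alternative, quadratic programs, and complementarity problems. In Cottle, R.W., Giannessi, F. and Lions, J.L. (eds), *Variational Inequalities and Complementarity Problems*, Wiley, New York, pp. 151–186.
8. Hyers, D.H. (1941), On the stability of the linear functional equation, *Proceedings of the National Academy of Sciences USA*, 27, 222–224.
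9. Jech, T. (2003), *Set Theory*, third millennium edition, Springer, Berlin.
10. Kechris, A.S. (1995), *Classical Descriptive Set Theory*, Springer, New York.
11. Kuczma, M. (2009), *An Introduction to the Theory of Functional Equations and Inequalities*, second edition, Birkhäuser, Basel.
12. Michael, E. (1956), Continuous selections. I, *Annals of Mathematics*, 63, 361–382.
13. Shelah, S. (1997), On Ciesielski's problems, *J. Applied Analysis*, 3, 191–209; arXiv:math/9801155.
14. Sierpiński, W. (1951), Sur quelques propositions concernant la puissance du continu, *Fundamenta Mathematicae*, 38, 1–13.
15. Yang, X.Q. and Yao, J.C. (2002), Gap functions and existence of solutions to set-valued vector variational inequalities, *J. Optimization Theory and Applications*, 115, 407–417.
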